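# Unconstrained No Free Lunch with Continuously Distributed Fitness Holds Exactly When Lebesgue Measure Extends to All Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-theoretic No Free Lunch (NFL) theorems apply to every non-repeating optimizer. Whether a probability measure on fitness functions can do the same has been disputed. This article shows that for continuously distributed fitness values the question is equivalent to the classical measure problem. Fix an infinite search domain and an atomless law on the real line. There is a countably additive fitness measure under which every non-repeating optimizer, measurable or not, observes an independent sequence with that law if and only if Lebesgue measure extends to all subsets of the unit interval. This form of NFL is therefore false under the Continuum Hypothesis and equiconsistent with a measurable cardinal. For Polish fitness spaces, the possible laws of the observed sequence are classified both with and without the extension. If the continuum itself is real-valued measurable, NFL also holds for stochastic optimizers that are scored on each function before the functions are averaged, using a suitable extension of Lebesgue measure for the seed. For deterministic Borel optimizers on Polish spaces, the construction needs no additional axiom and repairs a gap in the literature.

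## 1 Introduction

The NFL theorem of Wolpert and Macready (1997) says that all non-repeating optimizers observe the same distribution of values on a uniformly random function between finite sets. Two lines of work have carried this statement to infinite spaces. Rowe et al. (2009) kept arbitrary optimizers and gave up probability. Auger and Teytaud (2010) and Alabert et al. (2015) kept probability and found, under mild side conditions, that a jointly measurable random function on a continuum admits only trivial NFL.

Duéñez-Guzmán and Vose (2013) drew the conclusion that "probability is inadequate to affirm unconstrained NFL results in the general case". Lockett and Miikkulainen (2017) set out to refute it. They argued that only the values seen during a run need to be observable, and proposed independent noise as a continuous NFL model.

This article determines which side is right, with *unconstrained* taken to mean that no condition beyond non-repetition is placed on the optimizer. The answer depends on the axioms of set theory. For independent values with an atomless law, unconstrained probabilistic NFL holds exactly when Lebesgue measure has a countably additive extension to all subsets of $[0,1]$. If measurable cardinals are consistent, the usual axioms (ZFC) decide the dispute in neither direction.

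The necessity of the extension is a short measurability argument. The substance lies in its sufficiency. The classical NFL theorems rest on symmetry under permutations of the search domain, and the measures needed here provably lack that symmetry.

## 2 Overview of Results

This section describes the results and the idea behind the construction. Precise statements follow in Section 4.

### 2.1 Optimizers That Use Their Observations

Let $u:[0,1]\to[0,1]$ have independent uniform values. Consider an optimizer that evaluates $u(0)$ and uses the result as its next search point. One expects the second value $u(u(0))$ to be uniform. In fact the product measure gives it no distribution at all, and one extension of the product measure makes it the global minimum with probability one (Proposition 4.1).

Independence along every fixed search path therefore does not imply NFL. A fitness measure must also govern search points that are computed from earlier values, and it must do so for all optimizers at once.

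### 2.2 No Free Lunch as a Measure Problem

Theorem 4.5 treats an arbitrary infinite search domain and an arbitrary nondegenerate law $\mathbb Q$ of fitness values. It states that all optimizers can be made to observe independent $\mathbb Q$-distributed values if and only if $\mathbb Q$ extends to all subsets of the fitness space. Corollary 4.6 draws the set-theoretic consequences.

Theorem 4.8 classifies all NFL laws on a Polish fitness space. If Lebesgue measure extends to all sets, every exchangeable law occurs. If it does not, then almost surely the observed sequence is constant or stays within one fixed countable set.

Theorem 4.11 concerns stochastic optimizers. If the seed is fixed first and the function is averaged next, NFL follows from the deterministic case. Lockett and Miikkulainen use the opposite order, in which each function first receives its own score. The two orders need not agree without joint measurability. When the continuum is real-valued measurable, a single fitness measure gives NFL in both.

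Section 4.6 shows that the remaining restrictions are needed. Performance events cannot be arbitrary sets, and a run cannot continue after infinitely many steps.

### 2.3 Motivation for the Construction

The natural approach is to draw a value whenever some optimizer first requests it. The difficulty is that iterated integrals of a measure defined on all sets need not commute. An arbitrary optimizer may thus detect the order in which values were drawn. If that order depends on the requests of other optimizers, it can reveal values that this optimizer has never seen.

The construction instead draws a long list of values in a fixed order and gives each search point an *address* in the list. A search point is regarded as a function of finitely many entries. The key fact is that such a function splits into countably many pieces, each of which depends on a unique smallest set of entries. Addresses are attached to these pieces. Two optimizers that reach the same point then read the same address, while the address that an optimizer reads depends only on entries it has already used.

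## 3 Formal Grounding: Optimizers and Total Measures

All arguments take place in ZFC, and all measures are countably additive.

### 3.1 Basic Setting

The search domain $X$ is any infinite set. The fitness space $(Y,\mathcal Y)$ is a measurable space, and $Y^{\mathbb N}$ carries the product σ-algebra. A Polish space always carries its Borel σ-algebra.

**Definition 1 (Optimizer).** *An optimizer is a function $\mathcal A$ from finite sequences in $Y$ to $X$ such that $\mathcal A(v)\ne\mathcal A(v')$ whenever $v$ is a proper prefix of $v'$.*

Earlier search points are omitted from the input because they can be recomputed from the values. No measurability is assumed.

**Definition 2 (Fitness Process).** *The fitness process of $\mathcal A$ is the map $U^{\mathcal A}:Y^X\to Y^{\mathbb N}$ given by*
$$U^{\mathcal A}_n(u)=u\big(\mathcal A(U^{\mathcal A}_1(u),\dots,U^{\mathcal A}_{n-1}(u))\big).$$

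Let $\Sigma$ be the σ-algebra on $Y^X$ generated by all fitness processes. It makes each evaluation $u\mapsto u(x)$ measurable. A *fitness measure* is a probability measure on some σ-algebra of subsets of $Y^X$.

### 3.2 Total Measures

A measure on a set $K$ is *total* if it is defined on every subset of $K$. Every bounded real function is then integrable. Let $\lambda$ be Lebesgue measure on $[0,1]$, and consider the following statement.

> **(M)** The measure $\lambda$ has a total extension.

Every Borel probability measure on a Polish space is a Borel image of $\lambda$, and $\lambda$ is a Borel image of every atomless one. Hence (M) gives a total extension of every such measure, and a total extension of any atomless one gives (M).

An uncountable cardinal $\kappa$ is *real-valued measurable* if it carries a total probability measure that vanishes on points and is *κ-additive*, meaning that a union of fewer than $\kappa$ null sets is null. Write $\mathfrak c=2^{\aleph_0}$. The following facts are classical; see also Fremlin (1993).

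**Remark 1.**

1. *(M) fails under the Continuum Hypothesis (Banach and Kuratowski, 1929).*
2. *(M) holds if and only if some $\kappa\le\mathfrak c$ is real-valued measurable. Such a $\kappa$ is weakly inaccessible, hence regular, and its witnessing measures are atomless (Ulam, 1930).*
3. *A real-valued measurable cardinal has a witnessing measure that is normal: if $f(r)<r$ on a set of positive measure, then $f$ is constant on a subset of positive measure (Solovay, 1971).*
4. *Over ZFC, the statements (M), "$\mathfrak c$ is real-valued measurable", and "there is a measurable cardinal" are equiconsistent (Solovay, 1971).*

### 3.3 Iterated Products

Let $\nu$ be a total probability measure on $K$, and let $\Lambda$ be an ordinal. A *cylinder on* a finite set $a\subseteq\Lambda$ is any subset of $K^\Lambda$ whose membership depends only on the coordinates in $a$.

For a cylinder $E$ on $a$ and $\xi\le\Lambda$, define $g_E^\xi$ as follows. Starting from the indicator of $E$, integrate out against $\nu$ the coordinates in $a$ that are at least $\xi$, *largest first*. The result is independent of the choice of $a$, is monotone in $E$, and depends only on coordinates below $\xi$. Moreover,
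$$g_E^\xi=\int g_E^{\xi+1}\,d\nu(w_\xi),\qquad g_E^\xi=g_E^\eta\ \text{ for all large }\eta<\xi\text{ if $\xi$ is a limit}.\tag{1}$$
The function $g_E^\Lambda$ is the indicator of $E$. The constant $\mathbb P(E)=g_E^0$ is finitely additive in $E$.

The next proof adapts the usual existence argument for product measures (Kakutani, 1943). Its two-valued analog underlies iterated ultrapowers (Kunen, 1970).

**Lemma 3.1.** *$\mathbb P$ extends to a probability measure on the σ-algebra generated by the cylinders. It has two further properties.*

1. *If $i\notin a$, then $w_i$ has law $\nu$ and is independent of every cylinder on $a$.*
2. *Split $\Lambda$ into an initial segment $\Lambda_0$ and a remainder $\Lambda'$, with iterated products $\mathbb P_0$ and $\mathbb P'$. For every event $E$, the sections $E_{w^0}$ and the function $w^0\mapsto\mathbb P'(E_{w^0})$ are measurable, and $\mathbb P(E)=\int\mathbb P'(E_{w^0})\,d\mathbb P_0(w^0)$.*

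*Proof.* By Carathéodory's theorem, it suffices to find a common point of decreasing cylinders $E_n$ with $\mathbb P(E_n)\ge\epsilon>0$. Choose the coordinates of $w$ recursively so that $g^\xi_{E_n}(w)\ge\epsilon$ for all $n$.

If this holds at $\xi$, then Equation 1 and monotone convergence give $\int\inf_n g_{E_n}^{\xi+1}\,d\nu(w_\xi)\ge\epsilon$. Some value of $w_\xi$ therefore preserves the condition. At limits, Equation 1 preserves it for each $n$. At $\xi=\Lambda$ it says that $w\in E_n$ for all $n$.

Property 1 holds because a factor depending only on $w_i$ comes out of the iterated integral. Property 2 holds for cylinders by definition and extends by the monotone class theorem. ∎

### 3.4 From Processes to Fitness Measures

It will be enough to produce fitness functions that serve countably many optimizers at a time.

**Lemma 3.2.** *Let $(f_j)_{j\in J}$ be functions from $Y^X$ to measurable spaces. Let $(G_j)_{j\in J}$ be random variables with values in the same spaces, defined on one probability space. Suppose that for each countable $J_0\subseteq J$, almost surely there exists $u\in Y^X$ with $f_j(u)=G_j$ for all $j\in J_0$. Then there is a fitness measure on $\sigma(f_j:j\in J)$ under which each $f_j$ has the law of $G_j$.*

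*Proof.* Each event has the form $E=\{u:(f_j(u))_{j\in J_0}\in C\}$ with $J_0$ countable and $C$ product measurable. Associate with it the event $\hat E=\{(G_j)_{j\in J_0}\in C\}$. By hypothesis, $\hat E$ is null whenever $E$ is empty.

Applied to symmetric differences, this shows that the probability of $\hat E$ depends only on $E$. Applied to intersections, it shows that disjoint events yield almost surely disjoint events. The probability of $\hat E$ is therefore the required measure. ∎

## 4 No Free Lunch Theorems

### 4.1 NFL Basics

On finite spaces, NFL is equivalent to symmetry under permutations (Schumacher et al., 2001; Igel and Toussaint, 2004). It holds in particular for independent, identically distributed values (English, 1996). On countable domains it is closely related to predictable sampling of exchangeable sequences (Kallenberg, 1988). The version studied here is the following.

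**Definition 3 (Unconstrained NFL).** *A fitness measure $\mathbb F$ is of class U-NFL with law $\mathbb L$ if, for every optimizer $\mathcal A$, the process $U^{\mathcal A}$ is measurable and has law $\mathbb L$.*

Lockett and Miikkulainen (2017) call a fitness measure *path independent* if all fixed non-repeating paths yield the same law, and they deduce NFL from this property. Their Section 3.7 treats evaluation at a variable point as a measurable projection. That step fails on the continuum.

**Proposition 4.1.** *Let $X=Y=[0,1]$. There is a Borel optimizer whose second value is not measurable for the completion of the product measure $\lambda^X$. Under a path independent extension of $\lambda^X$, that value is almost surely $0$.*

*Proof.* The optimizer evaluates $0$ and then the point $u(0)$, or the point $1$ if $u(0)=0$. It continues in any Borel non-repeating way.

Fix $c\in\{0,1\}$ and draw $v$ from $\lambda^X$. If $v(0)\ne0$, change the value of $v$ at the point $v(0)$ to $c$. Let $\mathbb F_c$ be the image measure, defined on all sets with measurable preimage. On any fixed countable set of points, almost surely nothing has changed. Thus $\mathbb F_c$ extends $\lambda^X$ and is path independent.

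Under $\mathbb F_c$, the second value is almost surely $c$. If it were measurable for the completion of $\lambda^X$, it would have the same law under $\mathbb F_0$ and $\mathbb F_1$. ∎

Passing to the regular Borel extension of $\lambda^X$ does not help, since it has the same completion (Kakutani, 1943).

### 4.2 Terms and Their Supports

Fix $K$, $\nu$, $\Lambda$ and $\mathbb P$ as in Section 3.3. Subsets of $K^a$ are identified with cylinders on $a$.

**Definition 4 (Term).** *A term consists of a finite set $a\subseteq\Lambda$, called its support, and a partial function $t$ from $K^a$ to $X$. The event $\{t=t'\}$ is the cylinder on which both terms are defined and equal. Two terms overlap if this event has positive probability.*

If a search point can be computed without some coordinate, then that coordinate can be removed without introducing others. This must be proved without changing the order of integration.

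**Lemma 4.2.** *Let $t$ and $t'$ be overlapping terms with supports $a$ and $b$, and let $i\in a\setminus b$. Then $t$ overlaps a term with support $a\setminus\{i\}$.*

*Proof.* Write a point of $K^{a\cup b}$ as $(v,y,z)$, where $v$ lists the coordinates before $i$, $y$ is coordinate $i$, and $z$ lists those after $i$. Let $\nu_-$ and $\nu_+$ be the iterated measures for $v$ and $z$. Both are total. Let $\chi(v,y,z)$ be the indicator of $\{t=t'\}$, and put
$$\alpha(v)=\iint\chi(v,y,z)\,d\nu_+(z)\,d\nu(y).$$
By hypothesis, $\int\alpha\,d\nu_->0$.

Fix $v$, and regard $\chi_y=\chi(v,y,\cdot)$ as a vector in the real Hilbert space $L^2(\nu_+)$. Since $\nu$ is total, $f\mapsto\int\langle\chi_y,f\rangle\,d\nu(y)$ is a well-defined bounded linear functional. Let $m$ be the vector representing it. Then
$$\iint\langle\chi_y,\chi_{y'}\rangle\,d\nu(y')\,d\nu(y)=\int\langle\chi_y,m\rangle\,d\nu(y)=\|m\|^2\ge\langle m,1\rangle^2=\alpha(v)^2.\tag{2}$$

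Now define
$$\beta(v,y)=\int\nu_+\{z:t(v,y,z)=t(v,y',z)\}\,d\nu(y'),$$
where both sides of the equality are required to be defined. The term $t'$ does not depend on coordinate $i$. Hence $\chi(v,y,z)\chi(v,y',z)=1$ implies $t(v,y,z)=t(v,y',z)$. Equation 2 now gives $\int\beta(v,y)\,d\nu(y)\ge\alpha(v)^2$.

The function $\beta$ is defined from $t$ alone, so it depends on $v$ only through coordinates in $a$. Choose a function $\phi(v)$ of those coordinates such that $\beta(v,\phi(v))>0$ whenever this is possible. It is possible whenever $\alpha(v)>0$. The term $s(v,z)=t(v,\phi(v),z)$ has support $a\setminus\{i\}$, and
$$\mathbb P(t=s)=\int\beta(v,\phi(v))\,d\nu_-(v)>0.\qquad∎$$

**Definition 5 (Basic Terms).** *A term is irreducible if its domain has positive probability and it overlaps no term whose support is a proper subset of its own. For each finite $a$, use Zorn's lemma to fix a maximal family of pairwise non-overlapping irreducible terms with support $a$. The members of these families are called basic.*

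**Lemma 4.3.** *Distinct basic terms do not overlap. If $t$ is an everywhere defined term with support $a$, then there are countably many basic terms $p$, with supports contained in $a$, such that the events $\{t=p\}$ partition $K^\Lambda$ up to null sets.*

*Proof.* Distinct basic terms with equal supports do not overlap by definition. If two with different supports overlapped, Lemma 4.2 would contradict the irreducibility of one of them.

Consider the events $\{t=p\}$ for basic $p$ supported within $a$. Their pairwise intersections are null, so only countably many have positive probability. Let $R$ be the complement of the union of these. It is a cylinder on $a$. Suppose that $\mathbb P(R)>0$.

Choose a minimal $c\subseteq a$ for which some term $s$ with support $c$ makes $E=R\cap\{t=s\}$ non-null. Such a set exists because $c=a$ qualifies. The sets $N\subseteq K^c$ with $\mathbb P(E\cap N)=0$ are closed under countable unions, so one of them has maximal probability. Remove it from the domain of $s$, and call the remaining domain $D$. Then $\mathbb P(D)>0$, and every non-null subset of $D$ in $K^c$ meets $E$ in a non-null set.

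It follows that any term supported within $c$ that overlaps $s|_D$ agrees with $t$ on a non-null part of $R$. By minimality of $c$, the term $s|_D$ is irreducible. By maximality of the chosen family, it overlaps a basic term $p$ with support $c$. Then $R\cap\{t=p\}$ is non-null, contrary to the definition of $R$. ∎

### 4.3 Construction of the Fitness Process

Fix a map $q:K\to Y$, and let $\mathbb Q$ be its law on $\mathcal Y$ under $\nu$. Choose an infinite cardinal that is at least the number of partial functions from $K^n$ to $X$ for every $n$. Let $\Lambda_0$ and $\Lambda_1$ be copies of this cardinal, and take $\Lambda$ to be the ordered sum
$$\Lambda=\Lambda_0+\{*\}+\Lambda_1.$$
The coordinate $*$ will hold the seed of a stochastic optimizer. Its position matters only in Section 4.5.

There are at most $|\Lambda_0|$ terms. Give the basic terms distinct *addresses* $[p]$, with $[p]\in\Lambda_0$ if $p$ is supported within $\Lambda_0$ and $[p]\in\Lambda_1$ otherwise. Put $y_p(w)=q(w_{[p]})$. This is the value intended for the search point $p(w)$.

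**Lemma 4.4.** *Let $\mathcal A=(\mathcal A_r)_{r\in K}$ be any family of optimizers. There are a countable set $\mathcal T_{\mathcal A}$ of basic terms and a measurable map $V^{\mathcal A}:K^\Lambda\to Y^{\mathbb N}$ with law $\mathbb Q^{\mathbb N}$ such that the following holds. For almost every $w$ and every $n$, some $p\in\mathcal T_{\mathcal A}$ satisfies*
$$p(w)=\mathcal A_{w_*}\big(V^{\mathcal A}_1(w),\dots,V^{\mathcal A}_{n-1}(w)\big),\qquad V_n^{\mathcal A}(w)=y_p(w).\tag{3}$$

*Proof.* Build a countable tree of *routes*, which are finite sequences $\rho=(p_1,\dots,p_n)$ of distinct basic terms. Each route has an event $R_\rho$, and the empty route has the whole space. Given $\rho$, put $a_\rho=\{*,[p_1],\dots,[p_n]\}$ and consider the term
$$t_\rho(w)=\mathcal A_{w_*}\big(y_{p_1}(w),\dots,y_{p_n}(w)\big)$$
with support $a_\rho$. For each basic term $p\notin\{p_1,\dots,p_n\}$ that Lemma 4.3 supplies for $t_\rho$, add the route $\rho p$ with
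$$R_{\rho p}=R_\rho\cap\{t_\rho=p\}.$$

On $R_\rho$, the points $p_1(w),\dots,p_n(w)$ are the earlier search points of $\mathcal A_{w_*}$. Non-repetition shows that $t_\rho(w)$ equals none of them. Omitting these terms thus loses nothing, and the events $R_{\rho p}$ partition $R_\rho$ up to null sets.

Almost every $w$ consequently follows a unique infinite branch $(p_1,p_2,\dots)$. Put $V_n^{\mathcal A}(w)=y_{p_n}(w)$, using a constant on the exceptional null event. Let $\mathcal T_{\mathcal A}$ be the set of terms in the tree. Measurability and Equation 3 follow.

By induction, $R_{\rho p}$ is a cylinder on $a_\rho$. Addresses are distinct, so $[p]\notin a_\rho$. Let $B_1,\dots,B_{n+1}\in\mathcal Y$ and $C_\rho=\{y_{p_k}\in B_k\text{ for all }k\le n\}$. Lemma 3.1 gives
$$\mathbb P\big(R_{\rho p}\cap C_\rho\cap\{y_p\in B_{n+1}\}\big)=\mathbb P(R_{\rho p}\cap C_\rho)\,\mathbb Q(B_{n+1}).$$
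Summing over routes of length $n+1$ shows that $V_{n+1}^{\mathcal A}$ has law $\mathbb Q$ and is independent of the earlier values. ∎

### 4.4 Existence of U-NFL Fitness Measures

**Theorem 4.5 (NFL Extension Theorem).** *Let $X$ be infinite. Let $\mathbb Q$ be a probability measure on $(Y,\mathcal Y)$ with $0<\mathbb Q(B)<1$ for some $B$. There is a fitness measure of class U-NFL with law $\mathbb Q^{\mathbb N}$ if and only if $\mathbb Q$ has a total extension.*

*Proof.* **Sufficiency.** Take $K=Y$, let $\nu$ be a total extension of $\mathbb Q$, and let $q$ be the identity. Apply Lemma 4.4 to each optimizer, viewed as a constant family.

Given countably many optimizers, let $\mathcal T$ be the union of their sets $\mathcal T_{\mathcal A}$. For almost every $w$, Equation 3 holds for all of them and no two members of $\mathcal T$ agree at $w$. For such $w$, there is a function $u$ with $u(p(w))=y_p(w)$ for every $p\in\mathcal T$ defined at $w$. Induction on $n$ gives $U^{\mathcal A}(u)=V^{\mathcal A}(w)$ for each of these optimizers. Lemma 3.2 now provides the required measure on $\Sigma$.

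**Necessity.** Let $\mathbb F$ be such a fitness measure, and fix distinct points $x_0,x_1,x_2$. For an arbitrary $E\subseteq Y$, let $\mathcal A_E$ evaluate $x_0$, and then evaluate $x_1$ if $u(x_0)\in E$ and $x_2$ otherwise. The event $H=\{u(x_1)\in B,\ u(x_2)\notin B\}$ has positive probability, and
$$\{u(x_0)\in E\}\cap H=\{U_2^{\mathcal A_E}\in B\}\cap H\in\Sigma.$$
Thus $E\mapsto\mathbb F(\{u(x_0)\in E\}\cap H)/\mathbb F(H)$ is a total probability measure. It extends $\mathbb Q$ because the values along the fixed path $x_0,x_1,x_2$ are independent. ∎

**Corollary 4.6.** *Let $X$ be infinite and let $\mathbb Q$ be an atomless Borel probability measure on a Polish space. A fitness measure of class U-NFL with law $\mathbb Q^{\mathbb N}$ exists if and only if (M) holds. Its existence is therefore refuted by the Continuum Hypothesis and is equiconsistent with a measurable cardinal.*

*Proof.* Combine Theorem 4.5 with Section 3.2. ∎

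The same construction gives a theorem of ZFC when optimizers are restricted.

**Theorem 4.7.** *Let $X$ and $Y$ be Polish, with $X$ infinite, and let $\mathbb Q$ be a Borel probability measure on $Y$. There is a fitness measure under which the fitness process of every Borel measurable optimizer is measurable and has law $\mathbb Q^{\mathbb N}$.*

*Proof.* Repeat the sufficiency proof with $K=Y$ and the ordinary product measure $\mathbb Q^\Lambda$, admitting only Borel cylinders and Borel terms. All sets and terms formed in Lemmas 4.3 and 4.4 are then Borel.

In Lemma 4.2 the integrands are Borel, and $\iint\beta\,d\nu\,d\nu_->0$. Fubini's theorem allows $\phi$ to be a constant with $\int\beta(v,\phi)\,d\nu_-(v)>0$, so $s$ is Borel as well. Nothing else changes. ∎

The law of any U-NFL measure is exchangeable, since a fixed path can be reordered. For Polish $Y$, de Finetti's theorem writes every exchangeable law uniquely as
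$$\mathbb L_\pi=\int\mathbb Q^{\mathbb N}\,d\pi(\mathbb Q),$$
where $\pi$ is a Borel probability measure on the Polish space $\mathcal P(Y)$ of laws on $Y$ (Hewitt and Savage, 1955). It remains to say which $\pi$ occur.

**Theorem 4.8 (Classification of NFL Laws).** *Let $X$ be infinite and $Y$ Polish. If (M) holds, every $\mathbb L_\pi$ is the law of a U-NFL measure. If (M) fails, $\mathbb L_\pi$ is such a law if and only if there is a countable $C\subseteq Y$ such that $\pi$-almost every $\mathbb Q$ is a point mass or satisfies $\mathbb Q(C)=1$.*

*Proof.* Assume (M). The sufficiency proof above did not use nondegeneracy, so every $\mathbb Q$ has a U-NFL measure $\mathbb F_{\mathbb Q}$ on $\Sigma$ with law $\mathbb Q^{\mathbb N}$. Let $\tilde\pi$ be a total extension of $\pi$, and put
$$\mathbb F(E)=\int\mathbb F_{\mathbb Q}(E)\,d\tilde\pi(\mathbb Q).\tag{4}$$
The integral exists because $\tilde\pi$ is total. Monotone convergence makes $\mathbb F$ a probability measure, and every fitness process has law $\mathbb L_\pi$.

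Now assume that (M) fails and that $\mathbb F$ is of class U-NFL with law $\mathbb L_\pi$. Put $H=\{u(x_1)\ne u(x_2)\}$. On $H$, the condition $u(x_0)\in E$ is equivalent to $U_2^{\mathcal A_E}=u(x_1)$. Hence
$$m(E)=\mathbb F(\{u(x_0)\in E\}\cap H)$$
is a finite total measure. Let $C$ be its countable set of points of positive mass. If $m(Y\setminus C)>0$, normalizing the restriction of $m$ to $Y\setminus C$ gives a total extension of an atomless Borel law, which implies (M). Therefore
$$0=m(Y\setminus C)=\int\mathbb Q(Y\setminus C)\;\mathbb Q^2\{(y,y'):y\ne y'\}\,d\pi(\mathbb Q).$$
This is the stated condition.

Conversely, suppose the condition holds. By taking a convex combination, it suffices to treat the two kinds of $\mathbb Q$ separately. Mixtures of point masses are realized by random constant functions. For laws carried by $C$, use the measure $\int\mathbb Q^X\,d\pi$ on $C^X\subseteq Y^X$. The event that an optimizer first sees $v_1,\dots,v_n\in C$ prescribes $u$ at $n$ fixed distinct points. It is therefore measurable, with probability $\int\prod_k\mathbb Q\{v_k\}\,d\pi$. ∎

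### 4.5 Stochastic Optimizers

**Definition 6 (Stochastic Optimizer).** *A stochastic optimizer is an arbitrary family $\mathcal A=(\mathcal A_s)_{s\in[0,1]}$ of optimizers. Given a total extension $\tilde\lambda$ of $\lambda$, its score on $u$ for an event $B\subseteq Y^{\mathbb N}$ is*
$$S_{\mathcal A,B}(u)=\tilde\lambda\{s:U^{\mathcal A_s}(u)\in B\}.$$

The score is defined for every fitness function. The goal is to make its average independent of $\mathcal A$.

Throughout this subsection, assume that $\kappa=\mathfrak c$ is real-valued measurable. Take $K=\kappa$ with a normal witnessing measure $\nu$. Its finite iterated products are κ-additive, by induction on the number of factors. Since $\nu$ is atomless, there is a map $h:K\to[0,1]$ with Borel law $\lambda$. Let $\tilde\lambda$ be the image of $\nu$ under $h$ on all sets.

In Lemma 4.4, some values are drawn after the seed. They must be replaced by functions of the seed so that they can be stored in one fitness function. This is a purification problem in the sense of Dvoretzky et al. (1951). The proof below uses the familiar Sierpiński device of avoiding an initial segment of a list of null sets.

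**Lemma 4.9.** *For any countably many functions $\phi_k:K^2\to[0,1]$, there is $g:K\to K$ such that for all $k$,*
$$\int\phi_k(r,g(r))\,d\nu(r)=\iint\phi_k(r,y)\,d\nu(y)\,d\nu(r).$$

*Proof.* Combine the functions into $\phi:K^2\to H=[0,1]^{\mathbb N}$. Let $\theta_r$ be the Borel law of $\phi(r,\cdot)$. Put $Z=\mathcal P(H)\times H$ and $\psi(r,y)=(\theta_r,\phi(r,y))$. Let $J$ be the Borel law of $\psi$ under the iterated measure, so that
$$J=\int\delta_{\theta_r}\otimes\theta_r\,d\nu(r).$$

Call $g:D\to K$, with $D\subseteq K$, *admissible* if the Borel measure
$$L(E)=\nu\{r\in D:\psi(r,g(r))\in E\}$$
satisfies $L\le J$. It suffices to extend any admissible map with $\nu(D)<1$ to an admissible map whose domain has larger measure. Indeed, unions of countable chains are admissible, and real numbers cannot increase strictly through all countable ordinals. Starting from the empty map, one thus reaches $\nu(D)=1$. Then $L=J$, and integrating the coordinates of $H$ proves the lemma.

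So suppose that $\nu(D)<1$. Write $J-L=fJ$ with $f\ge0$ Borel, and let $B=\{f>0\}$. Let $\Theta$ be the Borel set of laws $\theta$ that give measure zero to the section $B_\theta$. Then $J(B\cap(\Theta\times H))=0$, so $(J-L)(\Theta\times H)=0$. The first marginal of $J-L$ is the image of $\nu|_{K\setminus D}$ under $r\mapsto\theta_r$. Hence
$$\nu\{y:\psi(r,y)\in B\}>0\quad\text{for almost every }r\notin D.\tag{5}$$

List the $J\otimes\lambda$-null Borel subsets of $Z\times[0,1]$ as $(N_\xi)_{\xi<\kappa}$. This is where $\kappa=\mathfrak c$ is used. Put
$$N_{\xi,r}=\{(y,y')\in K^2:(\psi(r,y),h(y'))\in N_\xi\}.$$
The iterated measure of $N_{\xi,r}$ has average $(J\otimes\lambda)(N_\xi)=0$ over $r$. For each $\xi$, therefore, $N_{\xi,r}$ is null for almost every $r$.

For each $r\notin D$ satisfying Equation 5, use κ-additivity to choose $(y_r,y_r')$ such that $\psi(r,y_r)\in B$ and $(y_r,y'_r)$ avoids every null $N_{\xi,r}$ with $\xi<r$. Let $L'$ be the Borel image of $\nu$, restricted to these $r$, under
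$$r\mapsto(\psi(r,y_r),h(y_r')).$$
Since $\{r:r\le\xi\}$ is null, $L'$ vanishes on each $N_\xi$. It thus has a finite Borel density $f'$ with respect to $J\otimes\lambda$. It is nonzero and is carried by $B\times[0,1]$.

For some positive integer $M$ and some interval $I$ of length $1/M$, the set
$$W=\{(z,\zeta):\zeta\in I,\ f'(z,\zeta)\le Mf(z)\}$$
has positive $L'$-measure. Extend $g$ by setting $g(r)=y_r$ whenever $(\psi(r,y_r),h(y'_r))\in W$. The measure added to $L$ has $J$-density at most $Mf/M=f$. The extension is admissible and has a domain of larger measure. ∎

Let $\Lambda'=\{*\}+\Lambda_1$, with iterated product $\mathbb P'$.

**Lemma 4.10.** *For any countably many events $E_k\subseteq K^{\Lambda'}$, there is a map $\sigma:K\to K^{\Lambda'}$ with $\sigma(r)_*=r$ and $\nu\{r:\sigma(r)\in E_k\}=\mathbb P'(E_k)$ for all $k$.*

*Proof.* The events lie in the σ-algebra generated by a countable algebra $\mathcal C$ of cylinders. Starting with $\sigma(r)_*=r$, define the coordinates of $\sigma$ recursively so that
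$$\int g_E^\xi(\sigma(r))\,d\nu(r)=\mathbb P'(E)\qquad\text{for all }E\in\mathcal C.$$
This holds at the first index after $*$. To define coordinate $\xi$, apply Lemma 4.9 to the functions $(r,y)\mapsto g_E^{\xi+1}(\sigma(r)|_\xi,y)$. Equation 1 preserves the identity at this step and at limits.

At the end, the image of $\nu$ under $\sigma$ agrees with $\mathbb P'$ on $\mathcal C$. The two measures then agree on the generated σ-algebra. ∎

**Theorem 4.11 (Stochastic NFL).** *Suppose that $\mathfrak c$ is real-valued measurable. There is a total extension $\tilde\lambda$ of $\lambda$ with the following property. For every infinite $X$, Polish $Y$ and exchangeable law $\mathbb L$ on $Y^{\mathbb N}$, some fitness measure $\mathbb F$ makes all scores measurable and satisfies*
$$\int S_{\mathcal A,B}(u)\,d\mathbb F(u)=\mathbb L(B)$$
*for every stochastic optimizer $\mathcal A$ and every Borel set $B$. In particular, $\mathbb F$ is of class U-NFL.*

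*Proof.* The mixture in Equation 4 reduces the claim to $\mathbb L=\mathbb Q^{\mathbb N}$. Choose $q:K\to Y$ with Borel law $\mathbb Q$. For a stochastic optimizer $\mathcal A$, apply Lemma 4.4 to $(\mathcal A_{h(r)})_{r\in K}$. For $w^0\in K^{\Lambda_0}$, put
$$G_{\mathcal A,B}(w^0)=\mathbb P'\{w':V^{\mathcal A}(w^0,w')\in B\}.$$
By Lemma 3.1, this random variable has mean $\mathbb Q^{\mathbb N}(B)$.

Fix countably many pairs $(\mathcal A,B)$. By Lemma 3.2, it suffices to find, for almost every $w^0$, one function $u$ with $S_{\mathcal A,B}(u)=G_{\mathcal A,B}(w^0)$ for all these pairs.

**Locating the search points.** Let $\mathcal T$ be the union of the corresponding sets $\mathcal T_{\mathcal A}$. Split it into the set $\mathcal T_0$ of terms supported within $\Lambda_0$ and the remainder $\mathcal T_1$. The ranges of these terms contain at most $\kappa$ points in all. Fix an injection $e$ of those points into $\kappa$.

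For each $p\in\mathcal T_1$,
$$e(p(w))\ge w_*\quad\text{almost surely on the domain of }p.\tag{6}$$
Suppose otherwise. Let $a$ be the support of $p$, and put $a_0=a\cap\Lambda_0$. Then, for a non-null set of $v\in K^{a_0}$, there is a non-null set of seeds $r$ for which $e(p)<r$ has positive probability over the coordinates in $a\cap\Lambda_1$.

By κ-additivity, $e(p)$ takes some single value $\xi(v,r)<r$ with positive probability over those coordinates. By normality, $\xi(v,r)$ equals some $\xi(v)$ on a non-null set of seeds. Thus $p$ overlaps the term $v\mapsto e^{-1}(\xi(v))$. Its support $a_0$ is a proper subset of $a$, which contradicts irreducibility. This proves Equation 6.

**Choosing the values.** Let $\Gamma$ be an event of probability one on which Equations 3 and 6 hold and no two members of $\mathcal T$ agree. For almost every $w^0$, its section has $\mathbb P'$-measure one. Fix such a $w^0$.

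Apply Lemma 4.10 to the sections of $\Gamma$ and of the events $\{V^{\mathcal A}\in B\}$. Write $w(r)=(w^0,\sigma(r))$. Then $w(r)\in\Gamma$ for almost every $r$, and
$$\nu\{r:V^{\mathcal A}(w(r))\in B\}=G_{\mathcal A,B}(w^0).\tag{7}$$

Since $\kappa$ is regular and uncountable, there is $b(r)<\kappa$ exceeding $e(p(w(r)))$ for every $p\in\mathcal T$ defined at $w(r)$. Almost every $r$ satisfies $b(r')<r$ for all $r'<r$. Otherwise normality would give a single $r'$ with $r\le b(r')$ on a non-null set, whereas bounded sets are null. Let $R$ be the set of $r$ that have this property and satisfy $w(r)\in\Gamma$. Then $\nu(R)=1$.

**Assembling the function.** Prescribe
$$u\big(p(w(r))\big)=y_p(w(r))\qquad\text{for }r\in R\text{ and }p\in\mathcal T\text{ defined at }w(r).$$
These prescriptions are consistent, as three cases show.

- For a single $r$, distinct terms give distinct points because $w(r)\in\Gamma$.
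- For $p\in\mathcal T_0$, neither the point nor its value depends on $r$, since $[p]\in\Lambda_0$. Any comparison involving $p$ thus reduces to a single $r$.
- If $r'<r$ lie in $R$ and $p,p'\in\mathcal T_1$, then $e(p'(w(r')))<r\le e(p(w(r)))$, so the points differ.

Define $u$ arbitrarily elsewhere. Equation 3 gives $U^{\mathcal A_{h(r)}}(u)=V^{\mathcal A}(w(r))$ for all $r\in R$. Equation 7 then gives the required scores.

The last assertion of the theorem follows by taking optimizers that ignore their seed. ∎

### 4.6 Limits of Unconstrained NFL

Optimizers are arbitrary in Definition 3, but performance events are measurable and steps are indexed by $\mathbb N$. The next two results show in ZFC that neither restriction can be dropped for atomless laws.

**Proposition 4.12.** *Let $Y$ be Polish, and let $\mathbb F$ be of class U-NFL with law $\mathbb Q^{\mathbb N}$, where $\mathbb Q$ is atomless. For some $N$, some subset of $Y^N$ receives different probabilities, in the completion of $\mathbb F|_\Sigma$, along two orderings of the same $N$ search points. In particular, $\mathbb F|_\Sigma$ is not invariant under permutations of $X$.*

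*Proof.* Fix a well-ordering $\prec$ of $Y$. Given distinct points $x,x'$, choose two further points $z,z'$. An optimizer can evaluate $x,x'$ and then choose $z$ or $z'$ according to whether $u(x)\prec u(x')$. Since $u(z)\ne u(z')$ almost surely, the event $\{u(x)\prec u(x')\}$ lies in the completion.

Take distinct points $x_1,x_2,\dots$. Their values are almost surely distinct. If the first claim failed, each of the first $N$ values would be the $\prec$-least of them with probability $1/N$, for every $N$. Each $u(x_n)$ would then be least in the whole sequence with probability zero. But some value is always least, a contradiction.

Permutations of $X$ preserve $\Sigma$, and invariance would pass to the completion. This gives the last claim. ∎

An *extended optimizer* also has an arbitrary rule that selects one unvisited point after seeing its whole infinite sequence of values. The following is an application of the Gabay–O'Connor hat strategy (Hardin and Taylor, 2008).

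**Proposition 4.13.** *Let $Y$ be Polish. If the values of all extended optimizers are measurable and have a common law under $\mathbb F$, then $u(x)=u(x')$ almost surely for each pair $x,x'$.*

*Proof.* By a Borel injection, regard the values as lying in $[0,1]$. The mean $\delta$ of $|u(x)-u(x')|$ is the same for all distinct pairs. Choose distinct points $x_n,x_n'$ for $n\in\mathbb N$, and let $S$ be the set of them. Choose a representative of each class of $Y^S$ modulo finite differences.

Let $\mathcal A_n$ and $\mathcal B_n$ evaluate $S\setminus\{x_n,x_n'\}$, which determines the representative. They then select the remaining point with the smaller and the larger representative value, respectively. Let $D_n$ be the final value of $\mathcal B_n$ minus that of $\mathcal A_n$. Its mean is zero.

For every $u$, we have $D_n=|u(x_n)-u(x_n')|$ for all large $n$. Dominated convergence gives $\delta=0$. ∎

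## 5 Discussion

The main contributions are the equivalence in Theorem 4.5, the classification in Theorem 4.8, and the stochastic version in Theorem 4.11. They show where each side of the earlier debate holds. The conclusion of Lockett and Miikkulainen (2017), that continuous probabilistic NFL exists, is a theorem of ZFC for deterministic Borel optimizers. It requires more than a Kolmogorov extension, however, and path independence does not suffice. The objection of Duéñez-Guzmán and Vose (2013), read as a claim about arbitrary optimizers and atomless laws, is correct exactly when (M) fails.

There is no conflict with Auger and Teytaud (2010) or Alabert et al. (2015), whose negative results assume joint measurability. Vose (2015) identified measurability as the source of the apparent contradiction between the probabilistic and set-theoretic accounts. The present results determine what it costs to remove measurability from optimizers while keeping a probability measure.

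The closest probabilistic constructions are the Fubini extensions of Sun (2006). They allow a continuum of essentially pairwise independent variables to be sampled at a random index. The indices here may in addition be arbitrary functions of earlier values. Lemma 4.9 is related to purification on saturated spaces (Keisler and Sun, 2009) and to the nonseparability of atomless total measures (Gitik and Shelah, 1989). It was proved directly because the sets from which it selects need not be Borel.

Proposition 4.12 also bears on the meaning of NFL. In finite spaces, equal performance and permutation symmetry are the same property. With arbitrary optimizers and independent atomless values, equal performance on all Borel criteria forces the fitness measure to be asymmetric.

One question remains open. Theorem 4.11 assumes that $\mathfrak c$ is real-valued measurable, while its conclusion is only shown to imply (M). The two hypotheses have the same consistency strength, but it is not proved here that (M) alone suffices.

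## 6 Conclusion

Probabilistic NFL for arbitrary non-repeating optimizers, with independent and continuously distributed fitness values, is equivalent to the existence of a total extension of Lebesgue measure. Without that extension, NFL on a Polish fitness space is confined to countably many values and constant runs. With it, every exchangeable law occurs on every infinite search domain. Assuming that measurable cardinals are consistent, ZFC does not determine which case holds.

## References

Alabert, A., Berti, A., Caballero, R., and Ferrante, M. (2015). No-Free-Lunch theorems in the continuum. *Theoretical Computer Science*, 600:98–106.

Auger, A. and Teytaud, O. (2010). Continuous lunches are free plus the design of optimal optimization algorithms. *Algorithmica*, 57(1):121–146.

Banach, S. and Kuratowski, C. (1929). Sur une généralisation du problème de la mesure. *Fundamenta Mathematicae*, 14:127–131.

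Duéñez-Guzmán, E. A. and Vose, M. D. (2013). No free lunch and benchmarks. *Evolutionary Computation*, 21(2).

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22:1–21.

English, T. (1996). Evaluation of evolutionary and genetic optimizers: No free lunch. In *Evolutionary Programming V*, pages 163–169.

Fremlin, D. H. (1993). Real-valued-measurable cardinals. In *Set Theory of the Reals*, Israel Mathematical Conference Proceedings 6, pages 151–304.

Gitik, M. and Shelah, S. (1989). Forcings with ideals and simple forcing notions. *Israel Journal of Mathematics*, 68:129–160.

Hardin, C. S. and Taylor, A. D. (2008). An introduction to infinite hat problems. *The Mathematical Intelligencer*, 30(4):20–25.

Hewitt, E. and Savage, L. J. (1955). Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society*, 80:470–501.

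Igel, C. and Toussaint, M. (2004). A no-free-lunch theorem for non-uniform distributions of target functions. *Journal of Mathematical Modelling and Algorithms*, 3(4):313–322.

Kakutani, S. (1943). Notes on infinite product measure spaces, I and II. *Proceedings of the Imperial Academy, Tokyo*, 19.

Kallenberg, O. (1988). Spreading and predictable sampling in exchangeable sequences and processes. *Annals of Probability*, 16:508–534.

Keisler, H. J. and Sun, Y. (2009). Why saturated probability spaces are necessary. *Advances in Mathematics*, 221:1584–1607.

Kunen, K. (1970). Some applications of iterated ultrapowers in set theory. *Annals of Mathematical Logic*, 1:179–227.

Lockett, A. J. and Miikkulainen, R. (2017). A probabilistic reformulation of No Free Lunch: Continuous lunches are not free. *Evolutionary Computation*, 25(3):503–528.

Rowe, J. E., Vose, M. D., and Wright, A. H. (2009). Reinterpreting no free lunch. *Evolutionary Computation*, 17(1):117–129.

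Schumacher, C., Vose, M. D., and Whitley, L. D. (2001). The no free lunch and problem description length. In *Proceedings of GECCO-2001*, pages 565–570.

Solovay, R. M. (1971). Real-valued measurable cardinals. In *Axiomatic Set Theory*, Proceedings of Symposia in Pure Mathematics 13, Part 1, pages 397–428.

Sun, Y. (2006). The exact law of large numbers via Fubini extension and characterization of insurable risks. *Journal of Economic Theory*, 126:31–69.

Ulam, S. (1930). Zur Masstheorie in der allgemeinen Mengenlehre. *Fundamenta Mathematicae*, 16:140–150.

Vose, M. D. (2015). Continuous lunches are not free. arXiv:1507.00581.

Wolpert, D. H. and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.
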